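# Deciding Vector Constraints with Few Shifts in the SMT Theory of Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Programs that shift or rotate vectors give rise to cyclic constraints, which compare a sequence with a displaced copy of itself. The calculi of Sheng et al. for the SMT theory of sequences answer correctly when they stop, but they cannot refute some very simple constraints of this kind. We give a calculus for the same quantifier-free theory that is sound and finds a model whenever one exists, for every size of the element domain. It also terminates on a recognizable class of constraints that allows cycles. Let $F(n,k)$ consist of the formulas whose positive sequence equalities involve at most $n$ sequence variables and displace positions by integer combinations of $k$ linear terms. The calculus decides $F(n,1)$ for all $n$, as well as $F(1,2)$. From the recently announced undecidability of word equations with length constraints, we deduce that $F(2,2)$ and $F(1,3)$ are undecidable. The calculus thus decides every decidable level of this hierarchy.

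## 1 Introduction

Programs often move data within a vector. A queue advances by one position, and `std::rotate` brings a block to the front. An assertion about such code may equate a vector with a displaced copy of itself. Ideally, a procedure for these assertions offers (i) *soundness*: its answers are correct; (ii) *model completeness*: it finds a model whenever there is one, also over a finite element type; and (iii) *termination* on as large a class of inputs as possible.

Sheng et al. [16] proposed a theory of sequences for modeling vectors, with two calculi, BASE and EXT. Their main theorem establishes (i): a closed derivation proves unsatisfiability, and a saturated configuration yields a model with an infinite element domain. It does not say when either outcome is reached. A better rule strategy cannot supply that guarantee, since we show that neither calculus can refute a simple formula about queues.

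We present a calculus that has properties (i) and (ii) on all quantifier-free formulas, and property (iii) on constraints that we call *tame*. To measure its reach, we classify formulas by their positive sequence equalities. We count the number $n$ of sequence variables in them, and the number $k$ of linear terms needed to generate their index shifts. Reads, updates, disequalities and arithmetic are unrestricted, and every formula lies at some level $F(n,k)$. Satisfiability behaves as follows.

| | $k\le 1$ | $k=2$ | $k\ge 3$ |
|---|---|---|---|
| $n=1$ | decidable | decidable | undecidable |
| $n\ge 2$ | decidable | undecidable | undecidable |

Our calculus is a decision procedure for all the decidable entries. The undecidable entries rely on the recent preprints [7, 14]; nothing else in the paper does.

The main difficulty is the case of two shifts. We shorten long stretches of the sequences and wrap the remaining constraints around a circle. We then run Euclid's algorithm symbolically on the two shifts, and show that finitely many symbolic states suffice.

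Section 2 collects the results we use. Section 3 defines the hierarchy. Section 4 presents the calculus and our main theorem. Section 5 proves undecidability, and Section 6 lists open questions.

**Related work:** Jeż et al. [11] decide sequence constraints with concatenation and regular constraints, and relate the extension by lengths to word equations with length constraints. Straight-line [5] and chain-free [1] string constraints are decidable with lengths, but restrict cyclic dependencies. Wang and Appel [17] decide tangle-free array properties with concatenation; their restriction on index shifting is analogous to rank zero below. Habermehl et al. [9] allow constant shifts. These logics have features that the theory of [16] lacks, such as automata or quantified element predicates.

The closest results on symbolic cycles concern word equations with length constraints. Lin and Majumdar [12] decide regular-oriented equations using arithmetic with divisibility. We use the same target for one of our two cases, without subsuming their class. Day and Konefal [6] decide quadratic equations in two unknowns. Corollary 1 extends the case of one such equation to formulas with reads, updates and arbitrary disequalities.

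Several of our tools are borrowed. Guarded universal formulas are standard for arrays [4], and our disequality rule is that of [16]. The Euclidean step is the classical induction of a rotation on a subinterval; see [15]. The idea that linear arithmetic needs only bounded carries along an unknown continued fraction comes from work on Ostrowski numeration [2] and Sturmian words [10]. We prove the version we need directly.

## 2 Preliminaries

A *linear term* is an integer combination of integer variables and the constant $1$. Intervals such as $[a,b)$ consist of integers. For a condition $\psi$, we write $[\psi]$ for its truth value in $\{0,1\}$. Relations are composed from left to right. We use three known results.

**Fact 1** (Presburger; Ginsburg and Spanier [8]). *Presburger arithmetic is decidable, and has effective quantifier elimination when congruences with constant moduli are allowed. The solutions of a Presburger formula form a computable finite union of linear sets $v_0+\mathbb N v_1+\dots+\mathbb N v_r$.*

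**Fact 2** (Bel'tyukov [3]; Lipshitz [13]). *The existential theory of the integers with addition, order and divisibility is decidable.*

**Fact 3** (Gambhir [7, Theorem 5]; Mansutti and Starchak [14, Theorem 1], who also credit an announcement by Li). *Satisfiability of finite systems of word equations over $\{0,1\}$ with linear length constraints is undecidable.*

## 3 A Hierarchy of Sequence Constraints

We work in the theory $T_{\mathsf{Seq}}$ of [16]. Its sorts are the integers with linear arithmetic, an arbitrary nonempty set $E$ of elements, and the finite sequences over $E$, indexed from $0$. It has the empty sequence $\epsilon$, singletons $\mathsf{unit}(e)$, concatenation $s\cdot t$, length $|s|$, and three further operators:

- $\mathsf{nth}(s,i)$ is entry $i$ of $s$. Out of bounds, it is an unspecified function of $s$ and $i$.
- $\mathsf{update}(s,i,e)$ overwrites entry $i$ with $e$. Out of bounds, it returns $s$.
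- $\mathsf{extract}(s,i,j)$ is the factor of length $\min(j,|s|-i)$ starting at $i$, if $0\le i<|s|$ and $j\ge0$. Otherwise it is $\epsilon$.

Input formulas are built from atoms with $\neg,\wedge,\vee$. An occurrence of an atom is *positive* if it is under an even number of negations.

Each sequence term $s$ has a linear term $\ell(s)$ for its length:
$$\ell(\epsilon)=0,\qquad \ell(\mathsf{unit}(e))=1,\qquad \ell(\mathsf{update}(s,i,e))=\ell(s),\qquad \ell(s\cdot t)=\ell(s)+\ell(t).$$
If $s$ is a variable or an extraction, $\ell(s)$ is a new integer variable $\ell_s$, always interpreted as $|s|$. Its *definition* is $\ell_s\ge0$ for a variable, and the case distinction above for an extraction. We read $|s|$ as $\ell(s)$, so that all integer terms are linear.

**Definition 1.** The *offsets* of a sequence term are given by
$$\begin{aligned}
\mathrm{off}(x)&=\{(x,0)\},\qquad \mathrm{off}(\epsilon)=\mathrm{off}(\mathsf{unit}(e))=\emptyset,\\
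\mathrm{off}(\mathsf{update}(s,i,e))&=\mathrm{off}(s),\\
\mathrm{off}(\mathsf{extract}(s,i,j))&=\{(x,a+i):(x,a)\in\mathrm{off}(s)\},\\
\mathrm{off}(s\cdot t)&=\mathrm{off}(s)\cup\{(x,a-\ell(s)):(x,a)\in\mathrm{off}(t)\}.
\end{aligned}$$
The *shifts* of an equality $s\approx t$ are the terms $b-a$ with $(x,a)\in\mathrm{off}(s)$ and $(y,b)\in\mathrm{off}(t)$.

An offset $(x,a)$ records that position $u$ of the term may come from position $u+a$ of $x$.

**Definition 2.** For $n\ge1$ and $k\ge0$, a quantifier-free formula is in $F(n,k)$ if at most $n$ sequence variables occur in its positive sequence equalities, and all shifts of these equalities are integer combinations of some $k$ linear terms.

A conjunct $x\approx t$ with $x$ not in $t$ can be removed by substitution. Straight-line definitions therefore need not be counted as equalities.

### 3.1 Vector Assertions as Shifts

**Example 1 (Queues).** Suppose that pushing $a$ onto a queue $x$ and then popping $b$ leaves the queue unchanged. To prove $a=b$, we must refute
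$$x\cdot\mathsf{unit}(a)\approx\mathsf{unit}(b)\cdot x\ \wedge\ a\not\approx b.$$
The only shift is $-1$, so this unsatisfiable formula is in $F(1,1)$.

**Example 2 (Rotations).** The equality $x\approx\mathsf{extract}(x,i,|x|-i)\cdot\mathsf{extract}(x,0,i)$ is in $F(1,2)$. For $0<i<|x|$, it says that $x$ has period $\gcd(i,|x|)$. It remains in $F(1,2)$ if we apply updates to either side and add any reads, disequalities and arithmetic.

**Proposition 1.** *Neither BASE nor EXT has a closed derivation tree for the flattened formula of Example 1.*

The appendix contains this proof and all others omitted from the main text.

## 4 Calculi

A basic calculus turns a formula into pointwise equalities between sequence variables. An extended calculus adds rules that solve these equalities.

Fix an index variable $u$. A *guard* is the conjunction of a bound $a\le u<b$ with a Boolean combination of atoms $u\ge t$. Here $a$, $b$ and the $t$ are linear terms without $u$, called the *endpoints* of the guard. A *cell* is an element variable or an expression $s[u+a]$, which abbreviates $\mathsf{nth}(s,u+a)$.

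**Definition 3.** A *link* $\gamma\Rightarrow c\approx c'$ consists of a guard and two cells. It states that the cells are equal for every $u$ satisfying $\gamma$.

We write $\mathsf{read}(s,i,e)$ for the link $(0\le u<\ell(s)\wedge u=i)\Rightarrow s[u]\approx e$.

In a *derivation tree*, the root is the input formula, and the children of an inner node are the conclusions of one rule application. A rule with no conclusions yields $\mathsf{unsat}$. A tree is *closed* if it is finite and all its leaves are $\mathsf{unsat}$. A possibly infinite tree is *maximal* if no rule applies to any of its leaves. Breadth-first expansion yields a maximal tree in the limit.

### 4.1 Basic Calculus

The basic rules act on triples $(S,A,L)$. Here $S$ is a set of sequence and element literals, $A$ is a conjunction of Presburger formulas, and $L$ is a set of links.

**Start.** In the input formula, replace each term $\mathsf{nth}(s,i)$, innermost first, by a fresh variable $e_{s,i}$, and put $\mathsf{read}(s,i,e_{s,i})$ into $L$. For any two such terms, conjoin the Ackermann clause $i\not\approx i'\vee s\not\approx s'\vee e_{s,i}\approx e_{s',i'}$. Branch over the disjuncts of a disjunctive normal form. Integer literals and the definitions of the length variables go into $A$, and the other literals go into $S$.

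**Eq.** Remove a sequence literal $s\approx t$ from $S$. Add $\ell(s)=\ell(t)$ to $A$, and add $(0\le u<\ell(s))\Rightarrow s[u]\approx t[u]$ to $L$.

**Deq.** Remove a sequence literal $s\not\approx t$ from $S$ and branch. One branch adds $\ell(s)\ne\ell(t)$. The other adds $0\le i<\ell(s)=\ell(t)$, $\mathsf{read}(s,i,e)$, $\mathsf{read}(t,i,e')$ and $e\not\approx e'$, with $i,e,e'$ fresh.

**Push.** Take a link with a cell $s[v]$, where $s$ is not a variable. Replace it by the modified copies listed here.

| $s$ | Copies of the link |
|---|---|
| $\epsilon$ | none |
| $\mathsf{unit}(e)$ | cell $e$ |
| $\mathsf{extract}(t,i,j)$ | cell $t[v+i]$ |
| $\mathsf{update}(t,i,e)$ | cell $e$ with added guard $v=i$; cell $t[v]$ with added guard $v\ne i$ |
| $t\cdot t'$ | cell $t[v]$ with added guard $v<\ell(t)$; cell $t'[v-\ell(t)]$ with added guard $v\ge\ell(t)$ |

The last basic rule uses a graph.

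**Definition 4.** The *link graph* has the sequence variables as vertices. Each link $\gamma\Rightarrow x[u+a]\approx y[u+b]$ gives an edge from $x$ to $y$ with shift $b-a$. The edge can be traversed backwards with shift $a-b$, and shifts add along walks. The *period group* of a connected subgraph consists of the shifts of its closed walks. Linear terms are identified when $A$ entails their equality.

**Arrange.** This rule applies to $(S,A,L)$ when no earlier rule does. Branch over the partitions of the element variables that satisfy $S$, using a dummy variable if there is none. In each branch, proceed as follows.

1. Number the classes $1,\dots,m$, and replace each element variable by its number, called its *color*.
2. Delete each link $\gamma\Rightarrow c\approx c'$ between two colors, adding $\neg\exists u\,\gamma$ to $A$ if $c\ne c'$. If $A$ is unsatisfiable, conclude $\mathsf{unsat}$.
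3. Choose a rooted spanning forest of the link graph. Let $o_x$ be the shift of the forest path from the root to $x$, and replace each cell $x[u+a]$ by $x[u+a-o_x]$.
4. Translate $u$ in each link to obtain the form $\gamma\Rightarrow x[u]\approx c$ or $\gamma\Rightarrow x[u]\approx y[u+d]$. Conclude $(A,L,m)$.

We call $(A,L,m)$ a *reduced configuration*. By step 3, each shift $d$ lies in the period group of its component. A *solution* consists of an integer assignment satisfying $A$ and functions $f_x:\mathbb Z\to[1,m]$ satisfying $L$.

A formula or a triple $(S,A,L)$ is *$E$-satisfiable* if it has a model with element set $E$. A reduced configuration is $E$-satisfiable if it has a solution and $m\le|E|$.

**Lemma 1.** *The basic rules terminate, and their exhaustive application leaves only $\mathsf{unsat}$ and reduced configurations. For every nonempty $E$, the premise of a basic rule is $E$-satisfiable iff one of its conclusions is.*

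### 4.2 Extended Calculus

Fix a reduced configuration, an assignment satisfying $A$, and a position $u$. Keep only the edges whose guards hold at $u$, and call the resulting components the *clusters* at $u$. The position is a *clash* if two clusters in the same component of the link graph have nonzero period groups with intersection $\{0\}$. Period groups remain groups of terms here; the assignment only determines which edges are kept.

Let $P$ be $1$ plus the sum of the absolute values of all shifts in $L$.

**Definition 5.** A reduced configuration is *tame* if one of the following holds.

- **(a)** The period group of each component of the link graph has rank at most $1$.
- **(b)** The sum of these groups has rank at most $2$, and there is a constant $K$ such that every assignment satisfying $A$ has at most $KP$ clashes.

**Example 3.** For $x\cdot\mathsf{unit}(a)\cdot y\approx y\cdot\mathsf{unit}(b)\cdot x$, the period group is generated by $\ell_x+1$ and $\ell_y+1$. Each guard holds at no more than $\ell_x+\ell_y+1$ positions, so (b) holds.

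**Lemma 2.** *Conditions (a) and (b) are decidable, and in case (b) a suitable $K$ is computable.*

**Lemma 3.** *Given a reduced configuration satisfying (a), one can compute an existential sentence of arithmetic with addition, order and divisibility that is true iff the configuration has a solution.*

For case (b) we need another kind of configuration. A tuple $(p,q,t_1,\dots,t_h)$ is *in range* if $p\ge1$, $0\le q\le p$, and $-q\le t_j\le p$ for all $j$. Put $t_0=0$, and for $v\in[-q,p)$ define
$$\rho(v)=\begin{cases}v+p&\text{if }v<0,\\ v-q&\text{if }v\ge0,\end{cases}\qquad\quad \tau(v)=([v\ge t_0],\dots,[v\ge t_h]).$$
The map $\rho$ is the rotation of $[-q,p)$ by $p$ modulo $p+q$.

**Definition 6.** A *rotation configuration* is a triple $(\Phi,R,m)$. Here $\Phi$ is a finite set of inequalities
$$\alpha p+\beta q+\textstyle\sum_{j=1}^h\lambda_jt_j+\delta\ge0 \tag{1}$$
with integer coefficients, and $R$ maps $\{0,1\}^{h+1}$ to binary relations on a finite set $\Gamma$. A *labeling* is a function $g:[-q,p)\to\Gamma$ with
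$$(g(v),g(\rho(v)))\in R(\tau(v))\quad\text{for all }v.$$
A *solution* is a tuple in range that satisfies $\Phi$ and admits a labeling.

When $q=0$, the map $\rho$ is the identity. A labeling then exists iff $R(\tau(v))$ meets the diagonal for every $v\in[0,p)$, which is a Presburger condition.

**Lemma 4.** *Given a reduced configuration $(A,L,m)$ satisfying (b) but not (a), one can compute finitely many rotation configurations, with the same $m$, such that $(A,L,m)$ has a solution iff one of them does.*

The next definition performs one step of Euclid's algorithm. It writes $p=aq+r$ and takes $(q,r)$ as the new $(p,q)$.

**Definition 7.** Choose integers $a\ge1$ and $a_1,\dots,a_h\in[0,a]$, and put $a_0=0$. For $b\in\{0,1\}^{h+1}$, define the vector $b^i$ by $b^i_j=[i\ge a_j+b_j]$, and let
$$R'(b)=\begin{cases}R(b^0)&\text{if }b_0=0,\\ R(b^0)\,R(b^a)R(b^{a-1})\cdots R(b^1)&\text{if }b_0=1.\end{cases}$$
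Let $\Phi'$ consist of $t_j\ge0$ for each $j$ with $a_j\ge1$ and, for each inequality (1) in $\Phi$, one inequality
$$\alpha'p+\beta'q-\textstyle\sum_j\lambda_jt_j+\delta\ge0,\qquad\text{where}\quad \alpha'\le\alpha a+\beta+\sum_j\lambda_ja_j,\quad \beta'=\alpha+\sum_j\lambda_j\min(a_j,1).$$
Any $(\Phi',R',m)$ obtained in this way is a *successor* of $(\Phi,R,m)$.

The freedom to lower $\alpha'$ lets us keep the coefficients small. For an initial rotation configuration, fix an integer $C\ge2$ that bounds $1+|\alpha|+|\beta|+\sum_j|\lambda_j|+|\delta|$ over its inequalities. All its descendants use the same $C$. A successor is *bounded* if all its coefficients of $p$ and $q$ have absolute value at most $13C$.

**Lemma 5.** *Fix an initial rotation configuration.*

1. *Only finitely many configurations are reachable through bounded successors, and the bounded successors of each are computable.*
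2. *If a successor of a configuration has a solution, so does the configuration.*
3. *If the initial configuration has a solution, some chain of bounded successors leads to a configuration that has a solution with $q=0$.*

**Definition 8.** The calculus CYC consists of the basic rules and the following ones.

- **Div.** On a reduced configuration satisfying (a), decide the sentence of Lemma 3 by Fact 2. Conclude $\mathsf{sat}_m$ if it is true and $\mathsf{unsat}$ otherwise.
- **Fold.** On any other tame configuration, branch over the configurations of Lemma 4.
- **Stop.** On a rotation configuration that has a solution with $q=0$, conclude $\mathsf{sat}_m$.
- **Loop.** On a rotation configuration equal to a proper ancestor, conclude $\mathsf{unsat}$.
- **Euclid.** On any other rotation configuration, branch over its bounded successors.
- **Enum.** On a reduced configuration that is not tame, take the first assignment satisfying $A$ in a fixed enumeration of all assignments. If it extends to a solution, conclude $\mathsf{sat}_m$. Otherwise exclude it from $A$, concluding $\mathsf{unsat}$ if no assignment remains.

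The test in Enum is finite, since each guard holds at finitely many positions. All rules are therefore effective.

### 4.3 Correctness

The first two items below correspond to [16, Theorem 1], with the second extended to finite element domains. The last two have no counterpart there.

**Theorem 1.** *Let $\varphi$ be a quantifier-free $T_{\mathsf{Seq}}$-formula, and let $T$ be a CYC derivation tree for $\varphi$.*

1. *If $T$ is closed, then $\varphi$ is unsatisfiable.*
2. *If $T$ has a leaf $\mathsf{sat}_m$, then $\varphi$ is $E$-satisfiable for every $E$ with $|E|\ge m$.*
3. *If $\varphi$ is $E$-satisfiable and $T$ is maximal, then $T$ has a leaf $\mathsf{sat}_m$ with $m\le|E|$.*
4. *If all reduced configurations in $T$ are tame, then $T$ is finite. This holds whenever $\varphi$ is in $F(1,2)$ or in $F(n,1)$ for some $n$.*

*In particular, CYC decides satisfiability on these levels, both in $T_{\mathsf{Seq}}$ and over any element domain of prescribed size.*

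*Proof.* Item 2 follows by tracing the leaf back to the root. Lemmas 3, 4 and 5(2), and the definitions of Stop and Enum, give a solution of the first reduced configuration on that branch. Lemma 1 does the rest.

For item 3, Lemma 1 gives a reduced configuration in $T$ that has a solution and satisfies $m\le|E|$. Fix such a solution. Each application of Enum either yields $\mathsf{sat}_m$ or discards an assignment preceding ours in the enumeration. We thus reach $\mathsf{sat}_m$ or a solvable tame configuration. In the latter case, Div yields $\mathsf{sat}_m$ or Fold yields a solvable rotation configuration. From there, take a shortest chain as in Lemma 5(3). It has no repetition, and Stop applies only at its end. It is therefore a path of $T$, followed by $\mathsf{sat}_m$.

Item 1 follows from item 3, because a closed tree is maximal.

For item 4, the tree is finitely branching, the basic rules terminate, and Enum is never used. By Lemma 5(1) and Loop, every path of rotation configurations is finite. Hence $T$ is finite.

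Finally, edges of the link graph arise only from Eq. Before Arrange, their shifts are shifts of positive equalities of $\varphi$, and Arrange preserves the shifts of closed walks. So (a) holds for $F(n,1)$. For $F(1,2)$, all edges are loops at a single vertex. The rank is at most $2$ and there are no clashes, so (b) holds. ∎

Tameness also covers natural classes that are not contained in the decidable levels.

**Corollary 1.** *CYC decides the quantifier-free formulas whose positive sequence equalities satisfy any one of the following conditions.*

1. *There are at most two of them, and they contain no concatenation.*
2. *They involve at most two sequence variables, and contain neither $\mathsf{unit}$ nor $\mathsf{extract}$.*
3. *There is only one, it contains no $\mathsf{extract}$, and it involves at most two sequence variables, each occurring at most twice.*

## 5 Undecidability

The bound on clashes in Definition 5 cannot simply be dropped. Two long sequences with periods $p$ and $p+1$ drift against each other, so comparing them at a suitable position simulates any other shift.

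**Theorem 2.** *Satisfiability of binary word equations with length constraints reduces to satisfiability in each of $F(2,2)$ and $F(1,3)$. By Fact 3, both levels are undecidable.*

*Proof.* Introduce a nonnegative integer variable for the length of each unknown. Assert the length constraints, and that the two sides of each equation have equal length. Divide an interval $[0,N)$ into consecutive blocks, one for each unknown and one for each equation, of the corresponding lengths.

The system is solvable iff, for some such lengths, there is a word $w$ of length $N$ in which each equation block spells both sides of its equation. This is a finite conjunction of

- *letter constraints* $w[i]=0$ or $w[i]=1$, and
- *copy constraints* $(i,j,l)$, stating that $w[i+v]=w[j+v]$ for $0\le v<l$.

Here $i,j,l$ are linear terms, and all positions lie in $[0,N)$. Further letters do no harm, since they can be mapped to $0$.

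Use two sequence variables $x,y$ of a common length $Z$, and abbreviate
$$\mathsf{same}(x,y,d,i,l):\qquad \mathsf{extract}(x,i,l)\approx\mathsf{extract}(y,i+d,l).$$
This equality has shift $d$. We require all windows below to lie in $[0,Z)$.

Assert $p=N+1$, $W\ge p+1$, and
$$\mathsf{same}(x,x,p,0,W-p),\qquad \mathsf{same}(y,y,p+1,0,W-p-1),\qquad \mathsf{same}(x,y,0,0,N).$$
On $[0,W)$, the sequences $x$ and $y$ then have periods $p$ and $p+1$, and they share a prefix $w$ of length $N$. Express the letter constraints by reads of $x$, using two element variables asserted to be distinct.

For each copy constraint $(i,j,l)$, take a fresh $z$ with $z\ge i$, $z\ge j$ and $z+l\le W$, and require
$$p\mid z-i,\qquad p+1\mid z-j,\qquad \mathsf{same}(x,y,0,z,l).$$
The divisibilities give $x[z+v]=w[i+v]$ and $y[z+v]=w[j+v]$ for $0\le v<l$. The last equality therefore expresses the copy constraint. A suitable $z$ always exists by the Chinese remainder theorem, and $W$ can be chosen large enough.

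It remains to express $d\mid r$ for $d\in\{p,p+1\}$ and $r\ge0$. Reserve an interval $[c,c+r+d)$, disjoint from $[0,W)$ and from the other reserved intervals, and assert
$$\mathsf{same}(x,x,d,c,r),\quad \mathsf{same}(y,y,d,c,r),\quad \mathsf{same}(x,y,0,c+r+1,d-1),\quad \mathsf{nth}(x,c)\not\approx\mathsf{nth}(y,c).$$
On this interval, both sequences have period $d$. They agree on all residues other than that of $c+r$, and differ on that of $c$. These constraints can be met iff $d\mid r$, and two elements suffice.

The shifts are $0$, $p$ and $p+1$, so the formula is in $F(2,2)$. For $F(1,3)$, store $x$ and $y$ as the two halves of one sequence of length $2Z$, adding $Z$ to every index into $y$. The shifts become $p$, $p+1$ and $Z$. ∎

By Theorem 1, the satisfiable formulas are recursively enumerable. Hence no sound effective calculus refutes all unsatisfiable formulas of $F(2,2)$ or of $F(1,3)$.

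## 6 Conclusion

We gave a sound and model-complete calculus for the quantifier-free theory of sequences. It terminates on tame constraints, and it decides every level $F(n,k)$ that Theorem 2 does not rule out.

We have not implemented the calculus or determined the complexity of these levels. On constraints that are not tame, it may miss refutations that BASE or EXT find, so a solver should run it alongside them. We also leave open whether a tame configuration of rank two can be combined with further components of rank one whose periods are unrelated to it.

## A Appendix

### A.1 Proof of Proposition 1

Let $\mathbb Z^*$ be a proper elementary extension of $(\mathbb Z,0,1,+,\le)$. Interpret integers in $\mathbb Z^*$, and sequences as arbitrary functions $[0,N)\to\{a,b\}$ with $0\le N\in\mathbb Z^*$. Define the operators by their usual pointwise formulas, with $\mathsf{nth}$ constant out of bounds.

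Each rule of BASE and EXT is sound in this structure: if its premise holds, then some conclusion holds for suitable values of the fresh variables.

- Arithmetic entailments transfer to $\mathbb Z^*$, and congruence reasoning and case splits on equalities are valid in every structure.
- The normal forms of [16] use only associativity and the neutrality of $\epsilon$.
- C-Split cancels a common prefix and compares two prefixes of one function.
- Deq-Ext is extensionality.
- The remaining rules follow from the pointwise definitions of the operators. Their fresh sequence variables are translated restrictions of existing sequences.

Now let $x$ have nonstandard length, with entry $b$ at standard positions and $a$ elsewhere. A position $u\ge1$ is standard iff $u-1$ is, so $x\cdot\mathsf{unit}(a)=\mathsf{unit}(b)\cdot x$. Every finite derivation tree thus has a leaf that holds in this structure, and that leaf is not $\mathsf{unsat}$. ∎

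### A.2 Proof of Lemma 1

Eq and Deq each remove a sequence literal. Push replaces a link by at most two links with smaller sequence terms. When none of these applies, Arrange does. This proves the first assertion.

Before Arrange, the rules maintain an invariant: for every cell $s[v]$ of a link, the guard and $A$ imply $0\le v<\ell(s)$. This holds for newly created links and is preserved by each line of the table for Push. Given the invariant, Eq, Deq and Push are equivalences, with the fresh variables existentially quantified.

For Start, a model of the input extends to some conclusion by giving $e_{s,i}$ the value of $\mathsf{nth}(s,i)$. Conversely, take a model of a conclusion. Whenever $i$ is out of bounds for $s$, redefine $\mathsf{nth}$ at the values of $s$ and $i$ to be the value of $e_{s,i}$. The Ackermann clauses make this consistent. The in-bounds cases hold by the read links. By induction on terms, each replaced term has the value of its name, so the input holds.

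For Arrange, a model over $E$ induces a partition with $m\le|E|$ classes. Map the value of each class to its color and all other elements to $1$. Links are equalities, so they are preserved. Extend the sequences arbitrarily to functions on $\mathbb Z$. Step 2 is an equivalence, and steps 3 and 4 are changes of coordinates.

Conversely, take a solution of a conclusion with $m\le|E|$. Undo the changes of coordinates, restrict each $f_x$ to $[0,\ell_x)$, and embed the colors in $E$. The length definitions in $A$ give the length variables their intended values. The links hold by the invariant, and $S$ holds by the choice of partition. ∎

### A.3 Proof of Lemma 2

Write the solutions of $A$ as a union of linear sets. A linear term vanishes on $v_0+\sum_i\mathbb Nv_i$ iff it vanishes at $v_0$ and at each $v_0+v_i$. Evaluation at these finitely many points embeds the terms modulo $A$ in some $\mathbb Z^s$. Period groups are generated by the shifts of fundamental cycles. Their ranks, bases, sums and intersections are therefore computable by integer linear algebra.

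For each ordering of the endpoints, the clusters are constant between consecutive endpoints. The number $Q$ of clashes is thus a sum of differences of endpoints, determined by the ordering. Hence the set of attainable pairs $(P,Q)$ is Presburger definable. Write it as a union of linear sets. All base and period vectors are nonnegative, and all base vectors have $P\ge1$.

If some period vector is $(0,c)$ with $c>0$, no $K$ exists. Otherwise the largest ratio $Q/P$ among the base vectors and the nonzero period vectors is a suitable $K$. ∎

### A.4 Proof of Lemmas 3 and 4

The two proofs share their first three steps.

**Step 1: generators.** In case (a), give each component its own pair $p,q$, where $p$ generates its period group and $q=0$. Otherwise, let $p,q$ be a basis of the sum of the period groups, shared by all components. Represent each shift by its coefficient vector in $\mathbb Z^2$, with second coordinate $0$ in case (a). Period groups become subgroups of $\mathbb Z^2$.

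Split into cases, changing signs and swapping generators as needed, so that $p\ge q\ge0$. In the case $p=q=0$, all shifts have value $0$; replace them by the zero vector and use $p=1$, $q=0$. We may therefore assume that $p,q$ are variables with $p\ge1$ and $0\le q\le p$. Every fixed integer combination of them has absolute value at most a constant times $p$.

**Step 2: shortening.** Fix a component, and split over the orderings $t_1\le\dots\le t_h$ of its endpoints. Call $[t_j,t_{j+1})$ a *gap*, and let $w_j$ be its length. The ordering determines which guards hold in each gap, and no guard holds outside the gaps. By translation invariance, solvability of the links of the component depends only on $p$, $q$ and the $w_j$.

A gap is *clashing* if two of its clusters have nonzero period groups with intersection $\{0\}$. There are no such gaps in case (a). In case (b), their lengths are at most a computable constant times $p$.

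Under a given assignment, a cluster is *flat* if all its closed walks have shifts of value $0$. A combination $D$ of $p$ and $q$ is *admissible* for a gap if its value is positive and it lies in the period group of every cluster of the gap that is not flat. For fixed $D$, this is a Presburger condition.

For each gap and each nonempty set of its clusters, choose generators of the intersection of their period groups. Let $\mathcal D$ be the finite set consisting of these generators, their negatives, and $p$.

Every gap that is not clashing has an admissible $D\in\mathcal D$. If all its clusters are flat, take $p$. Otherwise, the groups of the non-flat clusters are subgroups of $\mathbb Z^2$ with pairwise nonzero intersections. Those of rank $1$ lie on one line, and those of rank $2$ have finite index. Their common intersection thus has finite index in any one of them of least rank. It therefore contains an element of nonzero value, and so has a generator of nonzero value.

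**Lemma 6.** *There is a computable constant multiple $M$ of $p$ with the following property. Let $D\in\mathcal D$ be admissible for gap $j$, let $\Delta=\pm D$, and suppose that $w_j\ge10M$ and $w_j+\Delta\ge10M$. Then adding $\Delta$ to $t_{j+1},\dots,t_h$ preserves solvability of the links of the component.*

*Proof.* For each cluster, each of its vertices, and each element of $\pm\mathcal D$ in its period group, fix a closed walk in the cluster at that vertex with that shift. Choose $M\ge p$ to bound the absolute values of the elements of $\mathcal D$ and of the shifts of all edges, all simple paths, and all prefixes of the fixed walks.

Let $(f_x)$ satisfy the links, and put $c=t_j+5M$. If $x$ is in a non-flat cluster of the gap and $|v-c|\le3M$, the walk with shift $-\Delta$ starting at position $v$ stays inside the gap. Hence
$$f_x(v-\Delta)=f_x(v).\tag{2}$$
Put $o_x=0$ for these variables. In each flat cluster, choose a root, and let $o_x$ be the value of the shift of a simple path from the root to $x$. Then $|o_x|\le M$, and $o_y=o_x+d$ for every edge of that cluster from $x$ to $y$ with shift $d$. Define
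$$f'_x(v)=\begin{cases}f_x(v)&\text{if }v<c+o_x,\\ f_x(v-\Delta)&\text{otherwise.}\end{cases}$$

Consider a link whose new guard holds at $u$.

- If $u<c-2M$, its cells use the first clause, and its old guard holds at $u$.
- If $u\ge c+2M$, its cells use the second clause, and its old guard holds at $u-\Delta$.
- Otherwise $u$ is in the new gap, and both $u$ and $u-\Delta$ are in the old gap. So $f$ satisfies the link at both positions, which settles links to a color. For an edge in a flat cluster, $u<c+o_x$ iff $u+d<c+o_y$, so both cells use the same clause. For an edge in a non-flat cluster, the clauses agree by (2).

Thus $f'$ satisfies the new links. ∎

Since $\Delta$ may have either sign, the lemma gives an equivalence. By iterating it, a length $w_j\ge10M$ can be replaced by any $w'_j\ge10M$ with $D\mid w_j-w'_j$. Some such $w'_j$ is at most $11M$.

Choose a constant $K'$ such that $K'p$ bounds $11M$ and the lengths of all clashing gaps. Introduce variables $w'_j\in[0,K'p]$, and split, for each gap, into the following alternatives:

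- $w'_j=w_j$; or
- a chosen $D\in\mathcal D$ is admissible, $w_j,w'_j\ge10M$, and $D\mid w_j-w'_j$.

Replace the endpoints by $t'_1=0$ and $t'_{j+1}=t'_j+w'_j$. Doing this for all components yields finitely many cases, and the configuration is solvable iff one of the cases is. Each case consists of a Presburger formula $A'$, divisibilities with positive divisors in $\mathbb Zp+\mathbb Zq$, and links whose endpoints $A'$ bounds by a constant times $p$.

**Step 3: wrapping.** A *window constraint* has an unknown function $f:\mathbb Z\to\Lambda$, with $\Lambda$ finite, and finitely many clauses
$$\forall u.\ \gamma(u)\to(f(u+d_1),\dots,f(u+d_r))\in Q.$$
Here $Q\subseteq\Lambda^r$, each $d_i$ is a fixed integer combination of $p$ and $q$, and $\gamma$ is a guard whose endpoints lie in $[-Kp,Kp]$ for a known constant $K$.

The shortened links of a component form a window constraint, in which $f$ lists the values of all its variables. Several window constraints with the same $p,q$ and separate unknowns can be merged by taking the product of their sets $\Lambda$.

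**Lemma 7.** *From a window constraint one can compute $\Gamma$, $R$, and Presburger definitions of values $t_1,\dots,t_h\in[-q,p]$, such that the window constraint is solvable iff a labeling exists.*

*Proof.* Let $N=p+q$, so that $\rho(v)=v+p-[v\ge0]N$. Every position at which a guard holds has the form $v+iN$, with $v\in[-q,p)$ and $|i|\le K+1$. Also, $\alpha p+\beta q=\beta N+(\alpha-\beta)p$. Choose $B$ so that
$$I=\{(i,j):|i|+|j|\le B\}$$
contains $(i+\beta,\alpha-\beta)$ for all $|i|\le K+1$ and all displacements $\alpha p+\beta q$ in the clauses. Put $\Gamma=\Lambda^I$. The intended labeling is
$$g(v)(i,j)=f(v+iN+jp).\tag{3}$$

As values $t_1,\dots,t_h$, take all $t-iN$, where $t$ is an endpoint and $|i|\le K+1$, and clamp them to $[-q,p]$. Clamping does not change $\tau$. The vector $\tau(v)$ now determines which guards hold at each $v+iN$.

Let $R(b)$ consist of the pairs $(G,G')$ such that:

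1. $G(i,j+1)=G'(i+b_0,j)$ whenever both arguments are in $I$;
2. whenever $b$ says that the guard of a clause holds at $v+iN$, with $|i|\le K+1$, the entries $G(i+\beta,\alpha-\beta)$ for its displacements form a tuple in $Q$.

If $f$ is a solution, (3) defines a labeling.

Conversely, given a labeling $g$, put $f(v+iN)=g(v)(i,0)$ for $|i|\le B$, and extend $f$ arbitrarily. We prove (3) on $I$ by induction on $|j|$. For $j>0$, use
$$g(v)(i,j)=g(\rho(v))(i+[v\ge0],\,j-1).$$
For $j<0$, write $v=\rho(v')$ and use
$$g(v)(i,j)=g(v')(i-[v'\ge0],\,j+1).$$
In both cases the new argument is in $I$, has smaller $|j|$, and denotes the same position. So (3) holds, and condition 2 gives the clauses. ∎

*Proof of Lemma 3.* Apply Lemma 7 to each component in each case from Step 2. Since $q=0$, the existence of a labeling is a Presburger condition. Eliminate the quantifiers from all Presburger parts, conjoin the divisibilities, and take the existential closure of the disjunction over all cases. ∎

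For Lemma 4, we must also remove the divisibilities.

**Lemma 8.** *Let $D,D'$ be fixed integer combinations of $p,q$ with positive values, and let $w$ be a linear term with $|w|$ at most a known constant times $p$. Then $\gcd(D,D')\mid w$ is equivalent to the solvability of a computable window constraint.*

*Proof.* Let $W$ be a constant multiple of $p$ bounding $D$, $D'$ and $|w|$. Ask for $f,f':\mathbb Z\to\{0,1\}$ that vanish outside $[-W,W]$ and satisfy, for all $u$,
$$f(u)+f(u-D)+f'(u)+f'(u-D')\equiv[u=0]+[u=w]\pmod 2.\tag{4}$$
It suffices to impose the vanishing within $[-3W,3W]$, and (4) within $[-2W,2W]$, since the functions can then be reset to $0$ outside $[-3W,3W]$. So this is a window constraint.

If such functions exist, sum (4) over the multiples of $\gcd(D,D')$. The left side is even, so $w$ is one of these multiples.

Conversely, write $w=iD-jD'$ with $i,j\ge0$. Walk from $0$ to $w$ using $i$ steps $+D$ and $j$ steps $-D'$. While both kinds remain, step up at nonpositive positions and down at positive ones. Afterwards, move monotonically to $w$. The walk stays in $[-W,W]$. Let $f(u)$ be the parity of the number of up-steps from $u$, and $f'(u)$ the parity of the number of down-steps to $u$. The left side of (4) counts the steps incident to $u$ modulo $2$, so (4) holds. ∎

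*Proof of Lemma 4.* Take a case from Step 2, with divisibilities $D_i\mid w_i$. The dividends need not be bounded in terms of $p$, so we first reduce them.

Split the solutions of $A'$ into linear sets. On each, all variables are affine functions of parameters ranging freely over $\mathbb N$. Since $p\ge1$ throughout, the coefficients of $p$ are nonnegative. Call a parameter *small* if its coefficient in $p$ is positive, and *large* otherwise. Small parameters are at most $p$. The variable $q$ and the shortened endpoints are bounded by constant multiples of $p$, so they do not depend on large parameters. The large parameters $z_1,\dots,z_s$ therefore matter only in the $w_i$.

For each $i$, introduce copies $z^i_1,\dots,z^i_s\in[0,D_i)$, and use them in $w_i$ in place of the large parameters. Add the conditions
$$\gcd(D_i,D_j)\mid z^i_l-z^j_l\qquad\text{for all }i,j,l.$$
By the Chinese remainder theorem for arbitrary moduli, these hold iff there are $z_l\in\mathbb N$ with $z_l\equiv z^i_l\pmod{D_i}$ for all $i$. Solvability is thus unchanged.

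All dividends are now bounded by a constant times $p$. Apply Lemma 8 to every divisibility, with $D'=D$ for the ordinary ones. Merge the resulting window constraints with the shortened links, and apply Lemma 7. Project the arithmetic onto $p,q,t_1,\dots,t_h$ and eliminate quantifiers.

Finally, let $J$ be a common multiple of the moduli in the resulting formula. Split over the residues modulo $J$ of all its variables, which settles all congruences. For each variable $z$, enforce its residue by a linear equation with a new variable for $\lfloor z/J\rfloor$. This value lies in $[-q,p]$, so it can serve as a further $t_j$, which $R$ ignores. A disjunctive normal form now gives the required sets $\Phi$. ∎

### A.5 Proof of Lemma 5

We first relate a configuration to its successors. Fix $a$ and the $a_j$ as in Definition 7. Let $(q,r,t'_1,\dots,t'_h)$ be in range, with $t'_j\ge0$ whenever $a_j\ge1$. Put $t'_0=0$ and
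$$p=aq+r,\qquad t_j=a_jq+\min(a_j,1)\,r-t'_j.\tag{5}$$
Then $t_j\in[-q,r]$ if $a_j=0$, and $t_j\in[r,p]$ otherwise. So $(p,q,t_1,\dots,t_h)$ is in range. Substituting (5) into the left side of (1) gives
$$\Big(\alpha a+\beta+\sum_j\lambda_ja_j\Big)q+\Big(\alpha+\sum_j\lambda_j\min(a_j,1)\Big)r-\sum_j\lambda_jt'_j+\delta.\tag{6}$$

**Lemma 9.** *The tuple $(p,q,t_1,\dots,t_h)$ admits a labeling for $R$ iff $(q,r,t'_1,\dots,t'_h)$ admits a labeling for $R'$.*

*Proof.* Consider the first return of $\rho$ to $[-q,r)$. A point $v\in[0,r)$ returns at once, to $v-q$. A point $v\in[-q,0)$ follows the path
$$v,\quad v+r+aq,\quad\dots,\quad v+r+q,\quad v+r.$$
The intermediate points of these paths cover $[r,p)$ exactly once. The reflection $v'=-1-v$ maps $[-q,r)$ onto $[-r,q)$. It turns the first-return map into the rotation with parameters $(q,r)$.

Let $b_j=[v'\ge t'_j]$, and note that $b_0=1$ iff $v<0$. We claim that $\tau(v)=b^0$, and that $\tau(v+r+iq)=b^i$ when $v<0$ and $1\le i\le a$. We check coordinate $j$.

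- Suppose $a_j=0$. Then $t_j=-t'_j\le r$. So $v\ge t_j$ iff $b_j=0$, and every intermediate point is at least $t_j$.
- Suppose $a_j\ge1$. Then $v<r\le t_j$. For $v<0$, we have $v+r+iq\ge t_j$ iff $(i-a_j)q\ge v'+1-t'_j$. The right side lies in $(-q,0]$ if $b_j=0$, and in $(0,q]$ if $b_j=1$. So the condition is $i\ge a_j+b_j$.

This proves the claim. Hence $R'(b)$ is the composition of the relations along the return path of $v$. A labeling for $R$ therefore restricts, after reflection, to a labeling for $R'$. Conversely, a labeling for $R'$ extends to the intermediate points, because the return paths have disjoint interiors. ∎

*Proof of item 2.* Take a solution of the successor and call it $(q,r,t'_1,\dots,t'_h)$. It meets the conditions preceding (5), so (5) gives a tuple in range. This tuple has a labeling by Lemma 9. For each inequality of $\Phi$, expression (6) is at least the left side of the corresponding inequality of $\Phi'$, by the choice of $\alpha'$. So $\Phi$ holds.

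*Proof of item 3.* Starting with a solution of the initial configuration, we construct a chain of configurations with solutions. We maintain, for each inequality and the current solution, the invariant
$$1+|\delta|+\sum_j|\lambda_j|\le C,\qquad |\alpha|\le C+|\beta|\frac qp,\qquad |\beta|\le\frac{12Cp}{p+q}.\tag{7}$$
It holds initially, and it holds for every newly added inequality $t_j\ge0$. It implies $|\alpha|,|\beta|\le13C$.

If $q=0$, we are done. Otherwise write $p=aq+r$ with $0\le r<q$. Put $a_j=0$ if $t_j\le r$, and $a_j=\lceil(t_j-r)/q\rceil$ otherwise. Define $t'_j$ by (5). The new tuple meets the conditions preceding (5), and it has a labeling for $R'$ by Lemma 9.

For each inequality, let $\alpha'$ be the least integer for which the new inequality holds at the new tuple. By (6), this choice is allowed in Definition 7. By minimality, the left side of the new inequality lies in $[0,q)$. Since $|t'_j|\le q$ and $q\ge1$, we obtain
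$$|\alpha'|\,q\le Cq+|\beta'|\,r.$$
This is the second part of (7) for the new tuple. For the third part, $p\ge q+r$ gives
$$|\beta'|\le|\alpha|+C\le2C+\frac{12Cq}{p+q}\le2C+\frac{12Cq}{2q+r}\le\frac{12Cq}{q+r}.$$
The last step uses
$$\frac q{q+r}-\frac q{2q+r}=\frac{q^2}{(q+r)(2q+r)}\ge\frac16.$$
The first part of (7) is unchanged. We have obtained a bounded successor with a solution in which $q$ has decreased, so the process reaches $q=0$.

*Proof of item 1.* The number $h$ and the set $\Gamma$ never change, so there are finitely many maps $R$. The first part of (7) holds in all reachable configurations, and the remaining coefficients are bounded by $13C$. So there are finitely many candidates $(\Phi',R')$, and they can be listed.

It remains to decide whether a candidate is a successor. After splitting over which $a_j$ vanish and which inequality of $\Phi'$ corresponds to each inequality of $\Phi$, the conditions on $\Phi'$ are linear in $a$ and the $a_j$.

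For the conditions on $R'$, fix $b$ and split over the orderings of $1$, $a+1$ and the thresholds $a_j+b_j$. The product $R(b^a)\cdots R(b^1)$ then consists of at most $h+2$ powers of fixed relations, with exponents linear in $a$ and the $a_j$. The powers of a relation on a finite set are ultimately periodic, with computable threshold and period. Each equation defining $R'(b)$ is thus a Presburger condition, and Fact 1 decides whether suitable $a$ and $a_j$ exist. ∎
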